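\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\eps}{\varepsilon}

\title{Thresholds, timed entry, and optimal welfare\\ in an infinite-server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the choice that parks face between capping attendance and admitting visitors in sessions, this paper compares thresholds with all history-dependent admission policies in an $M/G/\infty$ queue. Each customer gets the same reward less a convex cost, of polynomial growth, of the number of customers found on entry. Let $X$ be the sojourn time. We prove that, as the system is scaled up, thresholds are asymptotically optimal for all arrival rates, rewards and such costs if and only if $\E\sin(\omega X)\ge0$ for every $\omega>0$. The condition fails whenever visits have a positive minimum length. When it fails, a periodic timetable that ignores the state beats every threshold by a fixed factor in large systems, for each linear cost under which demand must be rationed. The largest such factor for a given distribution is at most $2$, and equals $2$ only for constant $X$. For linear costs and heavy demand, we show that equal and equally spaced sessions are asymptotically optimal for three families of distributions, including all those supported in an interval $[a,2a]$. In systems of fixed size, thresholds are optimal for all linear costs only when $X$ is exponential, and a single toll always collects half of the optimal welfare.
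\end{abstract}

\section{Introduction}

The infinite-server queue is the natural model of a facility in which nobody waits but everybody minds the crowd. Parks, museums and swimming pools are of this kind. Some of them ration entry by capping the number of people inside. Others open the gate at fixed times and keep it shut in between. This paper asks which practice is right.

The economic theory of queues has mostly studied the first. Naor \cite{Naor} derived the thresholds that maximize welfare and revenue in an observable $M/M/1$ queue. Edelson and Hildebrand \cite{Edelson} treated the unobservable queue, where a constant joining probability replaces the threshold. Chen and Frank \cite{Chen} showed how state-dependent prices turn welfare into revenue. The books \cite{HH,Hassin} survey this literature. More recent work compares simple rules with fully dynamic ones. In loss systems with general service times and no crowding cost, static prices are asymptotically optimal in large systems, and prices that depend on the occupancy converge faster (Balseiro, Ma and Zhang \cite{BMZ}). For regular valuations, static prices earn $78.9\%$ of the optimum at every size, even if the optimum may use elapsed service times (Elmachtoub and Shi \cite{ES}). Bergquist and Elmachtoub \cite{BE} give guarantees for Markovian queues with waiting. Hassin and Ravner \cite{HR} improve on random admission to an unobservable $M/M/1$ queue by spacing admissions more evenly.

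Su and Li \cite{SuLi} carried Naor's analysis over to parks. In their $M/G/\infty$ model a visitor pays a polynomial cost of the number of visitors found on entry. They determined the best thresholds for welfare and revenue and the best constant joining probability. These depend on the sojourn distribution only through its mean. However, to our knowledge it has not been determined whether an administrator should use such rules at all. Markov decision theory justifies thresholds when sojourn times are exponential. For other distributions the head count is not the state of the system.

We settle this question for homogeneous customers and convex costs of polynomial growth. The answer depends on the shape of the distribution of the sojourn time $X$, and the dependence does not fade as the park grows. Our main result (Theorems \ref{thm:limit} and \ref{thm:main}) is that thresholds are asymptotically optimal in large systems, for all arrival rates, rewards and costs, if and only if
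\begin{equation}\label{sine}
\E\sin(\omega X)\ge0\qquad\text{for all }\omega>0 .
\end{equation}
Gamma and Weibull distributions satisfy (\ref{sine}) exactly when their shape is at most $2$. Lognormal distributions never do, and neither does any distribution with a minimum stay. In these cases, for linear costs and enough demand, it pays to create waves of visitors although demand is stationary. The largest gain for a given distribution is at most a factor of $2$, with equality only for constant $X$ (Theorem \ref{thm:gamma}). For three families of distributions we compute this gain exactly and show that equal sessions attain it, for linear costs as demand grows (Theorem \ref{thm:sessions}). For systems of fixed size, we show that exact optimality of thresholds for all linear costs characterizes the exponential distribution, and that the bound $2$ still holds (Theorem \ref{thm:finite}).

Several ideas come from other fields. Testing a steady regime with a small sinusoid is the frequency test of periodic control (Bittanti, Fronza and Guardabassi \cite{BFG}). Condition (\ref{sine}) parallels the criterion of Likos, Lang, Watzlawek and L\"owen \cite{Likos}, by which softly repelling particles form clusters when the Fourier transform of their potential changes sign. Our merging of nearby batches is the argument of Motzkin and Straus \cite{MS}. The factor $2$ uses a discrete form of the fact that a monopolist facing concave demand collects half of the possible surplus (see Anderson and Renault \cite{AR}). Overlaps between customers of an infinite-server queue with batch arrivals were studied by Palomo and Pender \cite{PP}.

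Section 2 sets up the model. Section 3 treats the observable case and Section 4 the unobservable case. Section 5 gives numerical comparisons. All theorems are proved in Section 6, and Section 7 lists what remains open.

\section{Formulation and Preliminaries}

Customers arrive at an initially empty system in a Poisson process of rate $\Lambda$. Their sojourn times $X_1,X_2,\dots$ are independent copies of a random variable $X>0$ and are independent of the arrivals. The distribution function of $X$ is $B$ and its mean is $1/\mu<\infty$. Write $\Bb=1-B$ and $\rho=\Lambda/\mu$. A customer admitted at time $s$ is present during $[s,s+X)$.

An admitted customer who finds $k$ others gets the utility
\[
u(k)=R-c(k),\qquad R>0,
\]
and any other customer gets $0$. Throughout, a \emph{cost} is a convex nondecreasing function $c$ on $[0,\infty)$ with $c(0)=0$ that is not identically zero and grows at most polynomially. This includes $C_1x+C_2x^2$ and the other polynomial costs of \cite{SuLi}. A cost is \emph{linear} if $c(x)=Cx$. We write $u^+=\max\{u,0\}$ and $n_e=\min\{n\in\mathbb N:u(n)<0\}$.

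\medskip\noindent\textbf{Policies.}
A policy admits or rejects each customer on arrival. It may randomize and may use the whole past, including the entry time of everyone present. Let $W(T)$ be the total utility of the customers admitted by time $T$. The welfare of the policy is $\limsup_{T\to\infty}\E W(T)/T$, and $S^*$ is its supremum over all policies.

The number $S^*$ is also the optimal revenue. Customers who join voluntarily do not pay more than their utility in expectation. Conversely, as in \cite{Chen}, the administrator collects all the welfare of a policy by showing the head count $k$ and charging $u(k)$.

\medskip\noindent\textbf{Thresholds.}
The threshold $n$ admits a customer when fewer than $n$ are present. The system is then an $M/G/n/n$ queue. By Erlang's formula, its stationary occupancy $L_n$ has the distribution $p_n(k)\propto\rho^k/k!$ on $\{0,\dots,n\}$. Its throughput $\alpha_n=\mu\E(L_n)$ is strictly increasing and concave in $n\ge0$ (Messerli \cite{Messerli}; see also \cite[Proposition 2]{SuLi}). An admitted customer finds a number distributed as $L_{n-1}$. So the welfare, and the revenue from the single toll $u(n-1)$, are
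\begin{equation}\label{thr}
S^r(n)=\alpha_n\,\E u(L_{n-1})=\mu\sum_{k\ge0}(k+1)p_n(k+1)u(k),\qquad S^r_m(n)=\alpha_n u(n-1).
\end{equation}
Clearly $S^r_m(n)\le S^r(n)$. As in \cite{SuLi}, $n_s$ and $n_m$ denote maximizers of $S^r$ and $S^r_m$. They can be taken in $\{1,\dots,n_e\}$.

\medskip\noindent\textbf{Timetables.}
A timetable is a measurable function $\lambda:[0,\infty)\to[0,\Lambda]$. It admits an arrival at time $t$ with probability $\lambda(t)/\Lambda$, whatever the state. The occupancy at time $t$ is then Poisson (see \cite{EMW}) with mean
\[
x_\lambda(t)=\int_0^t\lambda(s)\Bb(t-s)\,ds\le\rho .
\]
In the unobservable model of \cite{SuLi}, the cost is evaluated at the mean occupancy. We therefore put
\[
J_T(\lambda)=\int_0^T\lambda(t)u(x_\lambda(t))\,dt,\qquad J(\lambda)=\limsup_{T\to\infty}\frac{J_T(\lambda)}T,\qquad S^u=\sup_\lambda J(\lambda).
\]
The best constant joining probability $\tq$ gives
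\[
S(\tq)=\mu\max_{0\le x\le\rho}xu(x)=\mu x^*u(x^*)>0,\qquad x^*=\rho\tq .
\]
For a linear cost, $\tq=\min\{1,R/(2C\rho)\}$, so demand is rationed when $R<2C\rho$. We call
\[
G=S^u/S(\tq)\ge1
\]
the \emph{gain}. It depends on $B$, $\Lambda$, $R$ and $c$.

\section{The Observable Model}

\subsection{Systems of Fixed Size}

We first ask when a threshold is exactly optimal, and how much it can lose.

\begin{thm}\label{thm:finite}
Fix $\Lambda$ and $B$.
\begin{description}
\item[(a)] If $B$ is exponential, then $S^*=S^r(n_s)$ for every reward and cost. Otherwise $S^*>S^r(n_s)$ for some reward and some linear cost.
\item[(b)] For every reward and cost, $S^*\le2S^r_m(n_m)\le2S^r(n_s)$.
\end{description}
\end{thm}

The loss in (a) is exhibited in a park with room for two visitors. What matters in practice is whether a loss remains in a large park.

\subsection{Large Systems}

System $N$ has arrival rate $N\Lambda$, utility $u(k/N)$ and sojourn distribution $B$. Thus demand and space grow in proportion. Its quantities carry the index $N$, and $n_s$, $n_m$ are optimized separately for each $N$.

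\begin{thm}\label{thm:limit}
As $N\to\infty$,
\[
\frac{S^*_N}N\to S^u,\qquad \frac{S^r_N(n_s)}N\to S(\tq),\qquad \frac{S^r_{m,N}(n_m)}N\to S(\tq).
\]
In particular $S^*_N/S^r_N(n_s)\to G$. Moreover, every timetable $\lambda$ has welfare $NJ(\lambda)+o(N)$ in system $N$, and $S^u$ is the supremum of $J$ over periodic timetables.
\end{thm}

So in a large park a clock is worth as much, to first order, as the entire history. Thresholds are asymptotically optimal exactly when $G=1$. The main theorem says when this happens.

\begin{thm}\label{thm:main}
For a sojourn distribution $B$, the following are equivalent.
\begin{description}
\item[(a)] $\E\sin(\omega X)\ge0$ for all $\omega>0$.
\item[(b)] $G=1$ for every arrival rate, reward and cost.
\item[(c)] $G=1$ for at least one arrival rate, reward and linear cost with $R<2C\rho$.
\end{description}
In addition, $G=1$ for every $B$ and every cost whenever $\tq=1$.
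\end{thm}

For linear costs this decides every instance: $G>1$ if and only if demand is rationed and (\ref{sine}) fails.

\begin{cor}\label{cor}
Condition (\ref{sine}) holds if $B$ has a nonincreasing density on $(0,\infty)$, or is gamma or Weibull with shape at most $2$. It fails if $B(t)=o(t^2)$ as $t\downarrow0$. In particular, it fails for gamma and Weibull distributions with shape above $2$, for lognormal distributions, and whenever $X\ge a$ for a constant $a>0$.
\end{cor}

\begin{rmk}
Under a binding threshold, nearly every visitor finds the park full. If visitors enter in a session and leave at about the same time, the average visitor finds it half full. Widely dispersed sojourn times spoil this, because the park then drains too slowly between sessions.

For a linear cost, the effect is not an artifact of charging on entry. The total cost is $C$ times the number of pairs of overlapping visits. It is the same if each visitor pays $C/2$ for every other visitor met during the stay.
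\end{rmk}

\section{The Unobservable Model}

We now study $S^u$ itself. A toll $u(x_\lambda(t))$ collects all of $J(\lambda)$, so $S^u$ is both the optimal welfare and the optimal revenue of the unobservable model with time-dependent tolls. By Theorem \ref{thm:limit}, the results also describe large observable systems.

\subsection{The Largest Gain}

Let $\Gamma(B)$ be the supremum of $G$ over all arrival rates, rewards and costs. Theorem \ref{thm:main} says that $\Gamma(B)=1$ if and only if (\ref{sine}) holds.

\begin{thm}\label{thm:gamma}
For every sojourn distribution $B$, the following statements hold.
\begin{description}
\item[(a)] For every reward and every linear cost, $G\to\Gamma(B)$ as $\Lambda\to\infty$.
\item[(b)] $\Gamma(B)\le2$, with equality if and only if $X$ is constant.
\end{description}
\end{thm}

Together with Theorem \ref{thm:limit}, this shows that the constant in Theorem \ref{thm:finite}(b) cannot be lowered.

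\subsection{Optimal Sessions}

Let $c(x)=Cx$. For $h>0$ define
\[
\Sigma(h)=\sum_{k\ge1}\Bb(kh),\qquad K(h)=h\Bigl(\frac12+\Sigma(h)\Bigr),\qquad \Gamma_h=\frac1{\mu K(h)} .
\]
The \emph{session timetable} $\lambda_h$ admits everybody for a time $m/\Lambda$, where $m=Rh/(2CK(h))$. It then admits nobody for a time $h$, and repeats.

\begin{thm}\label{thm:sessions}
Let the cost be linear and let $R\le2C\rho$.
\begin{description}
\item[(a)] For every $B$ and $h>0$, we have $J(\lambda_h)\ge S(\tq)\,\Gamma_h/(1+\tq\,\Gamma_h)$.
\item[(b)] Suppose that one of the following holds.
\begin{itemize}
\item[1.] $a\le X\le2a$ almost surely, for some $a>0$.
\item[2.] $X=a+Y$, where $a>0$ and the law of $Y$ is a mixture of exponential laws.
\item[3.] For some $b>0$, $B(b)=1$ and $B(t)\le t/b$ on $[0,b]$.
\end{itemize}
Then $K$ attains its minimum at some $h^*>0$, and
\[
\Gamma(B)=\frac1{\mu K(h^*)},\qquad J(\lambda_{h^*})\ge\frac{S^u}{1+2\tq}.
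\]
In case 3 one can take $h^*=b$, so that $\Gamma(B)=2/(\mu b)$.
\end{description}
\end{thm}

Since $\tq\to0$ as $\Lambda\to\infty$, equal sessions are asymptotically optimal under heavy demand in these three cases. The closing time $h^*$ does not depend on $R$, $C$ or $\Lambda$. Case 1 needs no assumption on the shape of $B$. Case 3 includes every uniform distribution.

\begin{rmk}
The constant $2$ in case 1 cannot be increased. For $0<\eps\le1/10$, let $X$ take the values $1$, $1+2\eps$, $2+2\eps$ with probabilities $3/4-\eps$, $\eps$, $1/4$. We have $K(h)\ge\E X-h/2$ for all $h$, $K(h)\ge2h$ for $h\le2/3$, and $K(h)\ge7h/4$ for $h<1$. Hence $K\ge1$ on $(0,1)$. On $[1,\infty)$ its local minima are at $1$, $1+\eps$, $1+2\eps$ and $2+2\eps$, and the smallest is $K(1+2\eps)=3(1+2\eps)/4$. Now alternate the closing times $1$ and $1+2\eps$. The calculation that proves part (a) applies with $K$ replaced by $(1+\eps)(3/4+\eps/2)$, which is smaller. So $\Gamma(B)>\max_h\Gamma_h$.
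\end{rmk}

\section{Numerical Comparisons}

Table \ref{tab} evaluates Theorems \ref{thm:main} and \ref{thm:sessions} for several distributions with a mean of 60 minutes. Every threshold performs identically in all rows.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Sojourn time (minutes) & $\Gamma(B)$ & Closing time $h^*$\\
\hline
Constant & $2$ & $60$\\
Uniform on $[50,70]$ & $1.714$ & $70$\\
Uniform on $[30,90]$ & $1.333$ & $90$\\
$45$ plus exponential with mean $15$ & $1.259$ & $77$\\
$30$ plus exponential with mean $30$ & $1.084$ & $66$\\
Exponential, or gamma with shape $2$ & $1$ & none needed\\
\hline
\end{tabular}
\caption{The largest gain over thresholds in large systems (rounded).}\label{tab}
\end{table}

The gain is also visible at moderate size and with a quadratic cost.

\begin{emp}
Take the park of \cite[Example 1]{SuLi}: $\Lambda=20$ per minute, $1/\mu=60$ minutes, $R=400$ and $c(x)=0.01x^2$. Its best threshold has welfare $S^r(n_s)=517.64$. Suppose that no visit exceeds $b$ minutes. Admit $191$ consecutive arrivals, shut the gate for $b$ minutes, and repeat. Each cycle starts with an empty park, so by the renewal reward theorem the welfare is at least
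\[
\frac{\sum_{k=0}^{190}(400-0.01k^2)}{b+191/20}=\frac{53355.85}{b+9.55}.
\]
This exceeds $767$ for $b=60$, a gain of $48\%$. It exceeds $670$ for $b=70$ and $535$ for $b=90$.
\end{emp}

\section{Proofs of the Main Results}

We start with two lemmas that are used more than once.

\begin{lem}\label{lem:tangent}
Let $\phi$ be concave on $[0,b]$, and suppose that $y\phi(y)$ attains a positive maximum on $[0,b]$ at $y^*$. Then $\phi(y)\le C(2y^*-y)$ on $[0,b]$, where $C=\phi(y^*)/y^*$.
\end{lem}

\begin{proof}
For $0<\eps<1$ let $y_\eps=y^*+\eps(y-y^*)$. Concavity and maximality give
\[
\eps\bigl(\phi(y)-\phi(y^*)\bigr)\le\phi(y_\eps)-\phi(y^*)\le\phi(y^*)\frac{y^*-y_\eps}{y_\eps}.
\]
Divide by $\eps$ and let $\eps\to0$.
\end{proof}

Let $\mathcal F_j$ be generated by all arrival epochs, the randomization of the policy, and $X_1,\dots,X_j$. The decision on customer $j$ and the number that this customer finds are $\mathcal F_{j-1}$-measurable. The next lemma is Doob's optional skipping theorem \cite{Doob}.

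\begin{lem}\label{lem:skip}
Let $\mathcal A$ be a random set of customers with $\{j\in\mathcal A\}\in\mathcal F_{j-1}$ for all $j$. List their sojourn times in order of arrival, and continue the list with fresh independent copies of $X$ if it ends. The resulting $\sigma_1,\sigma_2,\dots$ are independent copies of $X$, independent of $\mathcal F_0$.
\end{lem}

\begin{proof}
The event that $j$ is the $k$th element of $\mathcal A$ belongs to $\mathcal F_{j-1}$. On this event $\sigma_1,\dots,\sigma_{k-1}$ are $\mathcal F_{j-1}$-measurable, and $\sigma_k=X_j$ is independent of $\mathcal F_{j-1}$. If there is no $k$th element, $\sigma_k$ is a fresh copy. Hence $\sigma_k$ has distribution $B$ given $\mathcal F_0$ and $\sigma_1,\dots,\sigma_{k-1}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:finite}}]
(a) The exponential case is standard, and we include it for completeness. Fix a policy and a sequence $T\to\infty$ that realizes its welfare. Pass to a subsequence along which, for each $k$, the expected fraction of time with $k$ customers tends to some $\pi_k$, and the expected rate of admissions that find $k$ customers tends to some $r_k$. The occupancy is stochastically at most Poisson with mean $\rho$. So $\pi$ is a probability distribution and the welfare is $\sum_kr_ku(k)$. Counting up- and down-crossings gives
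\[
\mu(k+1)\pi_{k+1}=r_k\le\Lambda\pi_k .
\]
Thus $k!\,\pi_k/\rho^k$ is nonincreasing, which means that $\pi$ is a mixture of the laws $p_n$, $0\le n\le\infty$. By (\ref{thr}), the welfare is the same mixture of the numbers $S^r(n)$, and so is at most $S^r(n_s)$.

Now let $B$ be arbitrary. Take $R=1$ and $c(x)=(1-v)x$, where $v=\rho/(2+2\rho)$. Then $u(1)=v$ and $u(2)<0$, so $n_e=2$. Also $S^r(1)=S^r(2)=w$, where $w=\Lambda/(1+\rho)=2\mu v$. Hence $S^r(n_s)=w$. Suppose that $S^*=w$.

Fix an interval $I=[s_0,s_0+\eps]\subset[0,\infty)$ and consider the following policy. Admit a customer who finds the system empty. Measuring time from that admission, also admit the first later arrival during $I$, provided the first customer is still present. Admit nobody else until the system empties. Under the threshold $1$, the expected utility of a cycle is $w$ times its expected length. A second customer who enters at time $s$ and stays for $X'$ adds $v$ to the utility and $(s+X'-X)^+$ to the length. So the renewal reward theorem and $S^*=w$ give
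\[
\int_I\Lambda e^{-\Lambda(s-s_0)}\Phi(s)\,ds\le0,\qquad \Phi(s)=v\Bb(s)-w\,\E\bigl[(s+X'-X)^+;\,X>s\bigr].
\]
Writing $(s+X'-X)^+=X'-\min\{X',X-s\}$, we find
\[
\Phi(s)=w\Bigl[\int_0^\infty\Bb(t)\Bb(s+t)\,dt-\frac{\Bb(s)}{2\mu}\Bigr].
\]
This function is right-continuous and $I$ is arbitrary, so $\Phi\le0$. But $\int_0^\infty\Phi=0$, because both terms in the bracket integrate to $1/(2\mu^2)$. Therefore
\[
\Bb(s)=\int_0^\infty\Bb(s+t)\,2\mu\Bb(t)\,dt\qquad\text{for all }s\ge0 .
\]
The Lau--Rao theorem \cite{LauRao} states that if $\nu$ is a nonlattice $\sigma$-finite measure on $(0,\infty)$, then every nonnegative locally integrable solution of $f(s)=\int f(s+t)\nu(dt)$ on $[0,\infty)$ is almost everywhere a multiple of an exponential function. Since $\Bb$ is right-continuous and $\Bb(0)=1$, the distribution $B$ is exponential.

(b) Fix a policy and $n\ge1$. Let $t_1<t_2<\cdots$ be the times of the admissions that find fewer than $n$ customers, and let $A_n(T)$ count those in $[0,T]$. Let $\sigma_1,\sigma_2,\dots$ be their sojourn times, as in Lemma \ref{lem:skip}. We use a standard coupling. Feed the same arrivals to a loss system with $n$ servers that gives the sojourn time $\sigma_k$ to its $k$th accepted customer. By Lemma \ref{lem:skip}, this is an $M/G/n/n$ queue.

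Its acceptance times satisfy $t_k'\le t_k$. Indeed, suppose that $t_i'\le t_i$ for $i<k$. Fewer than $n$ indices $i<k$ have $t_i+\sigma_i>t_k$, so fewer than $n$ have $t_i'+\sigma_i>t_k$. If the $k$th acceptance has not occurred before $t_k$, a server is therefore free at $t_k$ and it occurs then. It follows that $\limsup\E A_n(T)/T\le\alpha_n$.

Since $W(T)\le\sum_{n=1}^{n_e}[u^+(n-1)-u^+(n)]A_n(T)$, summation by parts gives
\begin{equation}\label{stair}
S^*\le\sum_{n=1}^{n_e}u(n-1)(\alpha_n-\alpha_{n-1}).
\end{equation}
Let $\phi$ be the piecewise linear function on $[0,\alpha_{n_e}]$ with $\phi(0)=R$ and $\phi(\alpha_n)=u(n-1)$. It is nonnegative and nonincreasing. It is concave because $u$ and $n\mapsto\alpha_n$ are concave. The right side of (\ref{stair}) is the area of a staircase under $\phi$. By Lemma \ref{lem:tangent}, this staircase lies in the triangle under the line $C(2y^*-y)$, whose area is $2Cy^{*2}=2y^*\phi(y^*)$.

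If $y^*=\alpha_n$ for some $n$, this area is $2S^r_m(n)$ and we are done. Otherwise $\alpha_{n-1}<y^*<\alpha_n$ for some $n$. Then $\phi$ coincides with the line on $[\alpha_{n-1},\alpha_n]$, which forces $n\ge2$. With $d=\alpha_n-\alpha_{n-1}$, the staircase misses a triangle of area $Cd^2/2$ over this interval. So $S^*\le2C(y^{*2}-d^2/4)$. The endpoint $y$ of the interval that is nearer to $y^*$ satisfies
\[
S^r_m(n_m)\ge y\phi(y)=C\bigl(y^{*2}-(y-y^*)^2\bigr)\ge C(y^{*2}-d^2/4),
\]
which completes the proof.
\end{proof}

For the large-system limit, let $V(T)=\sup_\lambda J_T(\lambda)$. Note that $|V(T')-V(T)|\le R\Lambda|T'-T|$. Let $\kappa$ be a Lipschitz constant both for $u$ on $[0,\rho]$ and for $u^+$ on $[0,\infty)$. Since $X$ has a finite mean,
\[
\Delta(T):=\int_0^T\!\!\int_t^\infty\Bb(s)\,ds\,dt=o(T).
\]

\begin{lem}\label{lem:periodic}
Every timetable satisfies $\int_0^T\lambda\,u^+(x_\lambda)\,dt\le V(T)$. Moreover, $V(T)/T\to S^u$, and $S^u$ is the supremum of $J$ over periodic timetables.
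\end{lem}

\begin{proof}
Setting $\lambda$ to zero where $u(x_\lambda)<0$ can only lower $x_\lambda$. This proves the first claim. Ignoring the customers admitted before a given time also lowers $x_\lambda$. So $V$ is subadditive, $V(T)/T$ has a limit, and this limit is at least $S^u$.

Conversely, repeat the restriction of $\lambda$ to $[0,T)$ periodically. At time $t$ within a period, earlier periods add at most $\Lambda\int_t^\infty\Bb$ to the mean occupancy. The periodic timetable therefore has value at least $(J_T(\lambda)-\kappa\Lambda^2\Delta(T))/T$. Take the supremum over $\lambda$ and let $T\to\infty$.
\end{proof}

A policy can concentrate its admissions at moments when the park happens to be unusually empty. The next lemma limits this advantage for all admission times at once.

\begin{lem}\label{lem:uniform}
Let $\sigma_1,\sigma_2,\dots$ be independent copies of $X$. There are random variables $D_n=D_n(\sigma_1,\dots,\sigma_n)\ge0$ with $\E D_n=o(n)$ such that
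\[
\sum_{i=1}^j\Bb(y_i)\le\sum_{i=1}^j\mathbf 1_{\{\sigma_i>y_i\}}+D_n
\]
simultaneously for all $j\le n$ and all $y_1\ge\dots\ge y_j\ge0$.
\end{lem}

\begin{proof}
Split the indices into consecutive blocks of length $b=\lceil\sqrt n\,\rceil$. Let $d_p$ be the uniform distance between $B$ and the empirical distribution function of the $\sigma_i$ in block $p$. Suppose that block $p$ lies in $\{1,\dots,j\}$, and let $y'\ge y''$ be its first and last values of $y_i$. Over this block,
\[
\sum\bigl[\Bb(y_i)-\mathbf 1_{\{\sigma_i>y_i\}}\bigr]\le b\Bb(y'')-\sum\mathbf 1_{\{\sigma_i>y'\}}\le b\bigl[\Bb(y'')-\Bb(y')\bigr]+bd_p .
\]
By monotonicity, the differences $\Bb(y'')-\Bb(y')$ of all blocks sum to at most $1$. An incomplete last block contributes at most $b$. So we may take $D_n=2b+b\sum_{p\le n/b}d_p$. Then $\E D_n\le2b+n\,\E d_1=o(n)$ by the Glivenko--Cantelli theorem.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:limit}}]
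Under a timetable $\lambda$, system $N$ admits customers at rate $N\lambda(t)$, and one admitted at time $t$ finds a Poisson number with mean $Nx_\lambda(t)$. If $Z$ is Poisson with mean $Nx$, then $\E u(Z/N)\to u(x)$ uniformly on $[0,\rho]$, by continuity and polynomial growth. So the welfare is $NJ(\lambda)+o(N)$, and $\liminf S_N^*/N\ge S^u$. The claim on periodic timetables is in Lemma \ref{lem:periodic}.

For the upper bound, fix $T$ and a policy for system $N$, and cut time into windows of length $T$. Consider one window and measure time from its start. Let $\tau_1<\dots<\tau_M$ be its arrival epochs. Let $\mathcal A\subset\{1,\dots,M\}$ be the set of admitted customers, and let $Z_k$ be the number that customer $k$ finds. Form $D_M$ from the sojourn times of $\mathcal A$ by Lemmas \ref{lem:skip} and \ref{lem:uniform}, with $D_0=0$. Put
\[
\delta=\frac1{N\Lambda},\qquad r=1+\Bigl\lceil2\max_{k\le M}|\tau_k/\delta-k|\Bigr\rceil,\qquad \eta=\frac{1+r+D_M}N,
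\]
where an empty maximum is $0$. Then $\tau_k-\tau_l\le(k-l-1+r)\delta$ for $l<k$.

For each outcome, define a timetable $\lambda$ that equals $\Lambda$ on the slots $((k-1)\delta,k\delta]$ with $k\in\mathcal A$, and $0$ elsewhere. For $t$ in the slot of $k\in\mathcal A$, with sums over $l\in\mathcal A$, $l<k$,
\begin{align*}
Nx_\lambda(t)&\le1+\sum\Bb\bigl((k-l-1)\delta\bigr)\le1+r+\sum\Bb\bigl((k-l-1+r)\delta\bigr)\\
&\le1+r+\sum\Bb(\tau_k-\tau_l)\le N\eta+Z_k .
\end{align*}
The second inequality holds because the nonnegative terms $\Bb(j\delta)-\Bb((j+r)\delta)$, $j\ge0$, sum to at most $r$. The last is Lemma \ref{lem:uniform}, since customers from earlier windows only increase $Z_k$.

Hence $u(Z_k/N)\le u^+(x_\lambda(t))+\min\{R,\kappa\eta\}$. Multiply by $\Lambda$, integrate over the slot, and sum over $k\in\mathcal A$. By Lemma \ref{lem:periodic},
\[
\frac1N\sum_{k\in\mathcal A}u(Z_k/N)\le V(M\delta)+\frac MN\min\{R,\kappa\eta\}.
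\]
By Lemma \ref{lem:skip}, the law of the right side depends on neither the policy nor the window. As $N\to\infty$, we have $M/N\to\Lambda T$ in mean square. Also $r/N\to0$ in probability by the strong law of large numbers, and $\E D_M/N\to0$ because $M$ is independent of the $\sigma_i$. So the expectation of the right side tends to $V(T)$. Summing over windows gives $\limsup S_N^*/N\le V(T)/T$. Now let $T\to\infty$.

It remains to treat thresholds in system $N$. For any $n\ge1$ let $y=\E(L_{n-1})/N\in[0,\rho]$. Concavity gives $\E(L_n)-\E(L_{n-1})\le\E(L_1)\le1$. By (\ref{thr}) and Jensen's inequality,
\[
\frac{S^r_{m,N}(n)}N\le\frac{S^r_N(n)}N\le\mu\Bigl(y+\frac1N\Bigr)u^+(y)\le S(\tq)+\frac{\mu R}N .
\]
Conversely, fix $0<x<\rho$ and take $n=\lfloor Nx\rfloor$. Then $p_n(k-1)/p_n(k)=k/(N\rho)\le x/\rho<1$, so $n-\E(L_n)$ stays bounded. Hence $S^r_{m,N}(n)/N\to\mu xu(x)$, and the supremum of this limit over $x$ is $S(\tq)$.
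\end{proof}

\begin{pro}\label{pro:pd}
Let $f$ be measurable with $0\le f\le\Bb$ and $F=\int_0^\infty f>0$. Suppose that $\int_0^\infty f(t)\cos(\omega t)\,dt\ge0$ for all $\omega>0$. Then $\Gamma(B)\le1/(\mu F)$.
\end{pro}

By P\'olya's criterion \cite[Section XV.3]{Feller}, the cosine condition holds whenever such an $f$ is convex and nonincreasing.

\begin{proof}
Fix $\Lambda$, $R$ and $c$. By Lemma \ref{lem:tangent}, with $C=u(x^*)/x^*$,
\begin{equation}\label{lin}
u(x)\le C(2x^*-x)\quad\text{on }[0,\rho],\qquad S(\tq)=\mu Cx^{*2}.
\end{equation}
Consider the symmetric form $Q(\phi,\psi)=\frac12\int_0^T\!\int_0^Tf(|t-s|)\phi(s)\psi(t)\,ds\,dt$. It is positive semidefinite by Plancherel's theorem. Since $f\le\Bb$ and $\lambda\ge0$,
\[
J_T(\lambda)\le C\Bigl[2x^*\int_0^T\lambda\,dt-Q(\lambda,\lambda)\Bigr].
\]
Let $\ell$ be the constant $x^*/F$. Then $Q(\ell,\ell)\le\ell^2FT$, and
\[
2Q(\lambda,\ell)=\ell\int_0^T\lambda(t)\Bigl[2F-\int_t^\infty f-\int_{T-t}^\infty f\Bigr]dt\ge2x^*\int_0^T\lambda\,dt-2\ell\Lambda\Delta(T).
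\]
From $Q(\lambda-\ell,\lambda-\ell)\ge0$ we get $Q(\lambda,\lambda)\ge2Q(\lambda,\ell)-Q(\ell,\ell)$. Thus $J_T(\lambda)\le Cx^{*2}T/F+o(T)$, and so $S^u\le S(\tq)/(\mu F)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
For $\omega>0$ let
\[
H(\omega)=\int_0^\infty e^{-i\omega t}\Bb(t)\,dt=\frac{1-\E e^{-i\omega X}}{i\omega},\qquad\text{so that}\qquad \operatorname{Re}H(\omega)=\frac{\E\sin(\omega X)}\omega .
\]
If (a) holds, Proposition \ref{pro:pd} with $f=\Bb$ gives (b). Clearly (b) implies (c).

Suppose next that $x^*<\rho$ and that $c$ is twice continuously differentiable near $x^*$. For small $\eps$, the function $\lambda(t)=\mu x^*+\eps\cos(\omega t)$ is a timetable, and
\[
x_\lambda(t)=x^*+\eps\operatorname{Re}\bigl(H(\omega)e^{i\omega t}\bigr)+o(1)\qquad(t\to\infty).
\]
Expanding $u$ at $x^*$ and averaging over a period gives
\begin{equation}\label{pitest}
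J(\lambda)=S(\tq)-\frac{\eps^2}2\Bigl[c'(x^*)\operatorname{Re}H(\omega)+\frac{\mu x^*}2c''(x^*)|H(\omega)|^2\Bigr]+o(\eps^2).
\end{equation}
For a linear cost with $R<2C\rho$, the bracket is $C\,\E\sin(\omega X)/\omega$. If it is negative for some $\omega$, then $G>1$. So (c) implies (a).

Finally, let $\tq=1$. Repeat the proof of Proposition \ref{pro:pd} with $f=\Bb$, so that $\ell=\Lambda$. The inequality $Q(\lambda-\ell,\lambda-\ell)\ge0$ now holds for every $B$, because $\lambda-\ell\le0$ and $f\ge0$. Hence $G=1$.
\end{proof}

\begin{rmk}
Formula (\ref{pitest}) also applies to the costs $C_1x+C_2x^2$, for which $xc''(x)\le c'(x)$. For instance, let $X$ be $a>0$ plus an exponential time of rate $\theta$, so that $\theta>\mu$. As $\omega\to\infty$ through the odd multiples of $\pi/a$, we have $\omega^2\operatorname{Re}H(\omega)\to-\theta$ and $\omega^2|H(\omega)|^2\to1$. The bracket is then eventually negative. So $G>1$ for each of these costs whenever $\tq<1$.
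\end{rmk}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
Condition (\ref{sine}) says that $\Bb$ has a nonnegative cosine transform, and it does not depend on the time scale. For a nonincreasing density, it follows from P\'olya's criterion. For Weibull shape $k\le2$, it holds because $e^{-|t|^k}$ is the characteristic function of a stable law. For gamma shape $k\le2$, it holds because $\E\sin(\omega X)=(1+\omega^2)^{-k/2}\sin(k\arctan\omega)$.

For any $B$ and $\eps>0$, Fubini's theorem and integration by parts give
\begin{align*}
\int_0^\infty\omega e^{-\eps^2\omega^2/2}\,\E\sin(\omega X)\,d\omega
&=\sqrt{\pi/2}\;\eps^{-3}\,\E\bigl[Xe^{-X^2/(2\eps^2)}\bigr]\\
&=\sqrt{\pi/2}\int_0^\infty(y^2-1)e^{-y^2/2}\,\frac{B(\eps y)}{\eps^2}\,dy .
\end{align*}
The middle expression is positive. Under (\ref{sine}), the left side does not decrease as $\eps\downarrow0$. If $B(t)=o(t^2)$, the last expression tends to $0$ by dominated convergence. So the two conditions are incompatible.
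\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sessions}(a)}]
Suppose that a mass $y\in[0,m]$ has entered in the current session. The $k$th previous session ended at least $kh$ time units ago, so the mean occupancy is at most $y+m\Sigma(h)$. Each session therefore earns at least
\[
\int_0^m\bigl[R-C(y+m\Sigma(h))\bigr]dy=Rm-\frac{Cm^2K(h)}h=\frac{R^2h}{4CK(h)}=h\,\Gamma_hS(\tq),
\]
where we used $S(\tq)=\mu R^2/(4C)$. The period is $h+m/\Lambda=h(1+\tq\,\Gamma_h)$, which proves the claim.
\end{proof}

Letting $\Lambda\to\infty$ in this bound, we obtain
\begin{equation}\label{lower}
\Gamma(B)\ge\Gamma_h\qquad\text{for every }h>0 .
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gamma}}]
(a) Let $G_0(\Lambda)$ be the value of $4S^u/\mu$ for $u(x)=1-x$. It is nondecreasing in $\Lambda$. For a linear cost with $R\le2C\rho$, rescaling timetables by $R/C$ gives $G=G_0(C\Lambda/R)$. For an arbitrary cost, (\ref{lin}) and the same rescaling give $G\le G_0(\Lambda/(2x^*))$. So $\Gamma(B)=\lim_{\Lambda\to\infty}G_0(\Lambda)$, and (a) follows.

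(b) The function $f(t)=\E(1-t/X)^+$ is convex and nonincreasing, and its integral is $1/(2\mu)$. Also
\[
\Bb(t)-f(t)=t\,\E[1/X;\,X>t]\ge0\qquad(t>0).
\]
So $\Gamma(B)\le2$ by Proposition \ref{pro:pd}. If $X$ is constant, (\ref{lower}) with $h=1/\mu$ gives equality.

If $X$ is not constant, its support contains points $0<s<s'$. Near $s$, the difference $\Bb-f$ is bounded away from $0$. The right derivative of $f$ is $-\E[1/X;\,X>t]$, so $f$ is not affine on any neighborhood of $s$. Replace $f$ by its chord on a small interval around $s$. The new function is convex, nonincreasing and at most $\Bb$, and its integral exceeds $1/(2\mu)$. Hence $\Gamma(B)<2$.
\end{proof}

It remains to prove that equal sessions are optimal. We first show that a minimum stay $a$ reduces the problem to well-separated batches. A \emph{pattern} consists of times $t_i$ and masses $m_i>0$, $i\in\mathbb Z$, such that $t_{i+1}-t_i\ge a$, $t_{i+n}=t_i+P$ and $m_{i+n}=m_i$ for some $n\ge1$ and $P>0$. Its value per period is
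\[
U=\sum_{i=1}^nm_i\Bigl[1-\frac{m_i}2-\sum_{-\infty<j<i}m_j\Bb(t_i-t_j)\Bigr].
\]

\begin{lem}\label{lem:merge}
Let $X\ge a>0$ almost surely and let $\gamma>0$. If $U\le\gamma P$ for every pattern, then $\Gamma(B)\le4\gamma/\mu$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:gamma}(a), it suffices to show that $J(\lambda)\le\gamma$ for every timetable when $u(x)=1-x$. For a finite measure $\nu$ on $[0,T]$, put
\[
\mathcal J(\nu)=\nu([0,T])-\frac12\iint\Bb(|t-s|)\,\nu(ds)\,\nu(dt),
\]
so that $J_T(\lambda)=\mathcal J(\lambda\,dt)$. We may assume that $A=\int_0^T\lambda\,dt>0$. Draw $k$ independent points with density $\lambda/A$, and give each the mass $A/k$. The expected value of $\mathcal J$ is at least $J_T(\lambda)-A^2/(2k)$. So some measure $\nu$ with finitely many atoms has $\mathcal J(\nu)\ge J_T(\lambda)-1$.

Suppose that two atoms are at a distance $d<a$. Then $\Bb(d)=\Bb(0)=1$, so $\mathcal J$ is affine in the mass transferred from one to the other. We can thus move all their mass to one of the two without lowering $\mathcal J$. After finitely many steps, the atoms are at least $a$ apart. Next, reduce every mass above $1$ to $1$. This does not lower $\mathcal J$, whose derivative with respect to a mass $m$ is at most $1-m$.

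There are now $n\le1+T/a$ atoms. Repeating them with period $P=T+a$ gives a pattern. The atoms of earlier periods lie at distances at least $ia,(i+1)a,\dots$ from the $i$th atom. Hence
\[
J_T(\lambda)-1\le U+\sum_{1\le i\le1+T/a}\ \sum_{l\ge i}\Bb(la)\le\gamma(T+a)+o(T),
\]
because $\sum_l\Bb(la)<\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sessions}(b)}]
It suffices to find $h^*$ with $\Gamma(B)\le\Gamma_{h^*}$. Then (\ref{lower}) shows that equality holds and that $h^*$ minimizes $K$. The bound on $J(\lambda_{h^*})$ follows from part (a), because $S^u\le\Gamma(B)S(\tq)$ and $\Gamma(B)\le2$.

In case 3, apply Proposition \ref{pro:pd} with $f(t)=(1-t/b)^+$. Its integral is $b/2=K(b)$, so $h^*=b$ works.

In cases 1 and 2, let $h^*$ minimize $K$ over $[a,\infty)$. It exists because $K$ is lower semicontinuous and $K(h)\ge h/2$. Put $\gamma=1/(4K(h^*))$. By Lemma \ref{lem:merge}, we must show that $U\le\gamma P$ for every pattern.

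\medskip\noindent\emph{Case 1.} Since $\Bb(2a)=0$, only neighboring batches interact. Put $h_i=t_{i+1}-t_i$, $b_i=\Bb(h_i)$, $s_i=(m_i+m_{i+1})/2$ and $d_i=(m_i-m_{i+1})/2$. Then
\[
U=\sum_{i=1}^n\Bigl[s_i-\Bigl(\frac12+b_i\Bigr)s_i^2-\Bigl(\frac12-b_i\Bigr)d_i^2\Bigr].
\]
If $b_i\le1/2$, the $i$th term is at most $1/(2+4b_i)=h_i/(4K(h_i))\le\gamma h_i$. If $b_i>1/2$, then $d_i^2\le s_i^2$ shows that it is at most $s_i-s_i^2\le1/4$. This is again at most $\gamma h_i$, because $K(h^*)\le K(2a)=a\le h_i$. Summing gives $U\le\gamma P$.

\medskip\noindent\emph{Case 2.} Now all batches interact. There is a probability measure $\xi$ on $(0,\infty)$ such that, with $\zeta(d\theta)=e^{\theta a}\xi(d\theta)$,
\[
\Bb(t)=\int e^{-\theta t}\zeta(d\theta)\quad(t\ge a),\qquad \Sigma(h)=\int\frac{\zeta(d\theta)}{e^{\theta h}-1}\quad(h\ge a).
\]
We have $h^*>a$, because
\[
K(a)-K(2a)=a\Bigl[\sum_{k\ge1}(-1)^{k-1}\Bb(ka)-\frac12\Bigr]=a\Bigl[\int\frac{\xi(d\theta)}{1+e^{-\theta a}}-\frac12\Bigr]>0 .
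\]
Hence $K'(h^*)=0$. Define
\[
m_*=\frac1{1+2\Sigma(h^*)},\qquad z_\theta=\frac{m_*^2e^{\theta h^*}}{(e^{\theta h^*}-1)^2}.
\]
Then $\gamma=m_*/(2h^*)$, and $K'(h^*)=0$ reads $-\Sigma'(h^*)=1/(2m_*h^*)$. Therefore
\begin{equation}\label{mult}
\int\theta z_\theta\,\zeta(d\theta)=-m_*^2\Sigma'(h^*)=\gamma .
\end{equation}
For $m>0$, put
\[
\psi_\theta(m)=\min_{y>0}\Bigl[my+z_\theta\log\Bigl(1+\frac my\Bigr)\Bigr],\qquad \Psi(m)=\frac{m^2}2-m+\int\psi_\theta(m)\,\zeta(d\theta).
\]

These functions decouple the batches. Given a pattern, let $y_i=y_i(\theta)=\sum_{j<i}m_je^{-\theta(t_i-t_j)}$. This sequence is positive and periodic, and $y_{i+1}=(y_i+m_i)e^{-\theta(t_{i+1}-t_i)}$. Hence $\sum_{i=1}^n\log(1+m_i/y_i)=\theta P$, and so
\[
\sum_{i=1}^nm_iy_i(\theta)\ge\sum_{i=1}^n\psi_\theta(m_i)-\theta z_\theta P .
\]
Integrating against $\zeta$ and using (\ref{mult}), we obtain
\[
U\le\gamma P-\sum_{i=1}^n\Psi(m_i).
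\]

It remains to show that $\Psi\ge0$. The minimum in $\psi_\theta(m)$ is attained where $y(y+m)=z_\theta$. Thus $\psi_\theta(0+)=0$ and
\[
\psi_\theta'(m)=y+\frac{z_\theta}{y+m}=2y=\sqrt{m^2+4z_\theta}-m .
\]
This derivative is positive, decreasing and convex. At $m=m_*$ the minimizer is $y=m_*/(e^{\theta h^*}-1)$, for which the logarithm equals $\theta h^*$. By (\ref{mult}),
\[
\int\psi_\theta(m_*)\,\zeta(d\theta)=m_*^2\Sigma(h^*)+\gamma h^*,\qquad \int\psi_\theta'(m_*)\,\zeta(d\theta)=2m_*\Sigma(h^*).
\]
Concavity gives $m\psi_\theta'(m)\le\psi_\theta(m)\le\max\{1,m/m_*\}\,\psi_\theta(m_*)$. So $\Psi$ is finite, $\Psi(0+)=0$, and we may differentiate under the integral on $(0,\infty)$. In particular, $\Psi'$ is convex. The two integrals above give $\Psi(m_*)=\Psi'(m_*)=0$.

By Rolle's theorem, $\Psi'$ has another zero $m_0\in(0,m_*)$. Being convex, it is nonpositive on $[m_0,m_*]$ and nonnegative elsewhere. So $\Psi$ is nondecreasing from $0$ on $(0,m_0]$, nonincreasing to $0$ on $[m_0,m_*]$, and nondecreasing afterwards. Hence $\Psi\ge0$, and the proof is complete.
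\end{proof}

\section{Conclusions and Extensions}

In an $M/G/\infty$ queue with convex crowding costs assessed on entry, the performance of a threshold depends only on the mean stay, but the optimal welfare and revenue do not. In large systems, thresholds are asymptotically optimal for all parameters exactly when the sine transform of the sojourn time is nonnegative. Otherwise a periodic timetable does better for some parameters, by a factor of at most two. Three questions remain open.

\begin{itemize}
\item[1.] Outside the families of Theorem \ref{thm:sessions}, for example for lognormal visits, we know that periodic timetables approach the optimum but we have not identified their shape. When $G>1$, we have also not identified an exactly optimal timetable at a finite arrival rate.
\item[2.] For one fixed nonlinear cost, (\ref{sine}) is sufficient for $G=1$, and (\ref{pitest}) gives a necessary condition when the cost is smooth and $\tq<1$. We do not have a condition that is both.
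\item[3.] Our customers are homogeneous and cannot choose when to come. A published timetable invites them to time their arrivals, and their rewards and sojourn distributions may differ. Both features would change the administrator's problem.
\end{itemize}

\end{document}
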